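\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\par\smallskip\noindent{\bf\underline{Step #1.}}}

\begin{document}
\title[Sharp rates of the mixed monotone iteration]{Sharp rates of the mixed monotone iteration for Hilfer fractional impulsive evolution equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The speed of the mixed monotone iteration for an impulsive Hilfer evolution equation of order $0<\mu<1$, with a bounded positive semigroup, is studied without Lipschitz or compactness conditions. Suppose that the state space is an infinite dimensional $L^q$ with $1\le q<\infty$, that $\mu q\neq1$, and that there is at least one impulse. Then a positive sequence lies below the successive differences of the iteration for some admissible problem if and only if it is summable to the power $\max\{q,1/\mu\}$. For the Dirichlet Laplacian the worst case rate is found for all $\mu$ and $1<q<\infty$. A logarithm appears at $\mu q=1$, and for $\mu q>1$ a single impulse changes the exponent. A delayed iteration has defect $O(n^{-\mu})$ after $n$ steps for every normal cone. For the zero generator on $L^q(0,1)$, no deterministic method with $n$ rounds of evaluations has a better worst case order.
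\end{abstract}
\subjclass[2020]{26A33; 34A37; 34A45; 47H07; 65Y20}
\keywords{Lower and upper solution; Impulsive system; Hilfer fractional derivative; Rate of convergence; Lower bound}
\maketitle

\section{Literature Motivation}

For the problem $x'=g(t,x)$, $x(0)=x_0$ in an ordered Banach space, Du and Lakshmikantham \cite{DL} obtained extremal solutions as limits of two monotone sequences. Guo and Lakshmikantham \cite{GL} treated operators $\G$ that increase in the first argument and decrease in the second, by the coupled iteration
\begin{equation}\label{iter}
y_{p+1}=\G(y_p,z_p),\qquad z_{p+1}=\G(z_p,y_p),\qquad p=0,1,\ldots.
\end{equation}
Chen and Li \cite{CL} applied this scheme to impulsive evolution equations, and Zhang and Liang \cite{ZL} to their fractional counterparts. Monotone methods for the Hilfer derivative are found in \cite{GouLi,RS0}. Raghavan and Sukavanam \cite{RS} then used \eqref{iter} for the system
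\begin{equation}\label{sys}
\left\{
\begin{array}{l}
D_{0+}^{\mu,\nu}x(t)+Ax(t)=g(t,x(t),x(t)),\quad t\in J=[0,T],\ t\neq t_k,\\[2pt]
\Delta I^{1-\lambda}_{t_k}x(t_k)=\phi_k(x(t_k),x(t_k)),\quad k=1,\ldots,l,\\[2pt]
I^{1-\lambda}_{0+}x(0)=x_0.
\end{array}\right.
\end{equation}
Here $0<\mu<1$, $0\le\nu\le1$, $\lambda=\mu+\nu-\mu\nu$, and $-A$ generates a positive semigroup on an ordered Banach space $E$. Their convergence theorem assumes a bound on the measure of non-compactness of $g$. Their uniqueness theorem assumes the order Lipschitz condition
\begin{equation}\label{A5}
g(t,y',z')-g(t,y,z)\le C^*(y'-y)+L^*(z-z'),\qquad y\le y',\ z'\le z.
\end{equation}
Neither theorem says how many steps are needed.

The known rates rely on regularity of the nonlinearity. Cabada, Nieto and Heikkil\"a \cite{CNH} constructed approximations of high order for smooth first order problems. Wei et al.\ \cite{WHLY} proved fractional factorial convergence of the Picard iteration under Lipschitz conditions with time dependent coefficients. Optimal worst case bounds for abstract Lipschitz or contractive maps are studied in \cite{BCL,JR}. The monotone technique, however, is meant for data of which only the monotonicity is known, and no rate for \eqref{sys} seems to be available in that generality.

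The distance from the limit admits no rate at all, even under \eqref{A5} (Remark \ref{rem:slow}). This paper therefore studies the quantity that is observed during the computation, namely the defect
\[
d_p=\max\{\|y_{p+1}-y_p\|_{PC_{1-\lambda}},\ \|z_p-z_{p+1}\|_{PC_{1-\lambda}}\}.
\]
The semigroup is assumed to be bounded. Let $W_n$ be the supremum of $\min_{1\le p\le n}d_p$ over all admissible data of size at most one (Definitions \ref{def:adm} and \ref{def:defect}). The size measures the oscillation of the nonlinear terms between $y_0$ and $z_0$. For $1\le q<\infty$ put
\begin{equation}\label{rho}
r=\max\{q,1/\mu\},\qquad
\rho_n=\begin{cases}
n^{-\mu},&\mu q<1,\\
n^{-\mu}(1+\log n)^{1-\mu},&\mu q=1,\\
n^{-1/q},&\mu q>1.
\end{cases}
\end{equation}
The following results are proved.
\begin{enumerate}[(a)]
\item If the cone satisfies a lower $q$-estimate, as in $L^q$, then $W_n=O(\rho_n)$. In an infinite dimensional $L^q$ this order is attained if $A$ is bounded. It is attained for every $A$ if $l\ge1$ and $\mu q\ne1$.
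\item In an infinite dimensional $L^q$ with $l\ge1$ and $\mu q\neq1$, a positive sequence lies below $(d_p)$ for some admissible data exactly when it belongs to $\ell^r$.
\item Let $-A$ be the Dirichlet Laplacian in $L^q$, $1<q<\infty$, on a bounded smooth domain in $\mathbb R^m$, which is the example of \cite{RS}. Then $W_n\asymp\rho_n$, except when $l=0$ and $\mu q>1$. In that case $W_n\asymp n^{-\mu(2q+m)/(q(2+\mu m))}$.
\item For every normal cone, a delayed form of \eqref{iter} has defect $O(n^{-\mu})$ after $n$ steps. For $A=0$ in $L^q(0,1)$ this order is optimal among all deterministic methods that evaluate $g$ along finitely many trajectories in each of $n$ rounds. In that setting \eqref{iter} itself has the optimal order exactly when $\mu q<1$.
\end{enumerate}

Three classical ideas are used. The splitting of a fractional integral at a scale chosen afterwards is that of Hedberg \cite{H}, and the delay is that of Tonelli \cite{T}. The lower bound in (d) uses a resisting oracle that discloses one hidden object per round, as in parallel convex optimization \cite{Nem,DG}. Here the hiding has to respect both the order and the memory of the equation. Query lower bounds for monotone maps of finite lattices are given in \cite{EPRY}. The threshold $\mu q=1$ also occurs in \cite{WHLY}, where $q$ is the time integrability of a Lipschitz coefficient.

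Section 2 fixes the setting and proves two estimates, and Section 3 contains the main theorems. Their scope is discussed in Section 4, and the Laplacian is treated in Section 5.

\section{Essential notions}

Let $E$ be a real Banach space ordered by a closed normal cone $N$. A map of two variables is \emph{mixed monotone} if it is non-decreasing in the first and non-increasing in the second.

\begin{definition}[{compare \cite[Section 1.f]{LT}}]
Let $1\le q<\infty$. The cone $N$ satisfies a \emph{lower $q$-estimate} if there is a constant $\kappa$ such that
\[
\Big(\sum_{i=1}^n\|v_i\|^q\Big)^{1/q}\le\kappa\|v\|\quad\text{whenever } v_1,\ldots,v_n\in N\text{ and }\sum_{i=1}^n v_i\le v.
\]
\end{definition}

The usual cone of $L^q(\Omega)$ has this property with $\kappa=1$. All measure spaces below are $\sigma$-finite and of positive measure, and $q'$ denotes the conjugate exponent.

Fix $l\ge0$ and $0=t_0<t_1<\dots<t_{l+1}=T$. Put
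\[
\omega(t)=(t-t_k)^{\lambda-1}\ \text{ on }(t_k,t_{k+1}],\qquad \|x\|_*=\sup_{0<t\le T}\frac{\|x(t)\|}{\omega(t)}.
\]
Note that $\omega$ is integrable and $\omega\ge T^{\lambda-1}$. The Banach space $PC_{1-\lambda}$, with norm $\|\cdot\|_*$, consists of those $x$ for which $x/\omega$ extends continuously from each $(t_k,t_{k+1}]$ to its closure.

Throughout, $-A$ generates a positive $C_0$-semigroup with $\|Q(t)\|\le M$, and $I^\mu$ is the Riemann--Liouville integral from $0$. Let $\xi_\mu\geq0$ be the Wright density. It is positive near $0$, and
\begin{equation}\label{mom}
\int_0^\infty\theta^s\xi_\mu(\theta)\,d\theta=\frac{\Gamma(1+s)}{\Gamma(1+\mu s)},\qquad s>-1;
\end{equation}
see \cite[Appendix F]{Mai}. For a constant $C\ge0$ the solution operators of \cite{GT,RS} are
\[
K(t)=t^{\mu-1}\int_0^\infty\mu\theta\xi_\mu(\theta)e^{-Ct^\mu\theta}Q(t^\mu\theta)\,d\theta,\qquad S(t)=I^{\nu(1-\mu)}K(t).
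\]
They are positive and strongly continuous for $t>0$, with $\|K(t)\|\le Mt^{\mu-1}/\Gamma(\mu)$ and $\|S(t)\|\le Mt^{\lambda-1}/\Gamma(\lambda)$. Moreover $t^{1-\lambda}S(t)v\to v/\Gamma(\lambda)$ as $t\downarrow0$. Let $(S_kv)(t)=S(t-t_k)v$ for $t>t_k$ and $(S_kv)(t)=0$ otherwise. Then
\begin{equation}\label{Sk}
\|v\|\le\Gamma(\lambda)\|S_kv\|_*\le M\|v\|,\qquad 0\le k\le l.
\end{equation}
Write $(K*f)(t)=\int_0^tK(t-s)f(s)\,ds$.

The letter $c$ denotes positive constants, which may change from line to line. Unless otherwise stated, they depend only on $E,N,A,q,\mu,\nu$ and $t_1,\ldots,t_{l+1}$. The symbol $\asymp$ means that inequalities hold in both directions with such constants.

\begin{lemma}\label{lem:weight}
Let $1\le b\le\infty$, let $\sigma\ge0$ be non-increasing on $(0,T)$, and let $\varphi\ge0$ be measurable. Then for $0<t\le T$,
\[
\int_0^t\sigma(t-s)\varphi(s)\omega(s)\,ds\le c\,\omega(t)\,\|\sigma\|_{L^{b'}(0,T)}\|\varphi\|_{L^b(J,\,\omega\,ds)}.
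\]
\end{lemma}

\begin{proof}
Let $t\in(t_k,t_{k+1}]$ and $\delta>0$. Since $(1-x)^\lambda\ge1-x$ on $[0,1]$, the integral of $\omega$ over $[t-\delta,t]\cap(t_k,t_{k+1}]$ is at most $\delta\omega(t)/\lambda$. For the same reason each earlier interval $(t_i,t_{i+1}]$ contributes at most $\delta\omega(t_{i+1})/\lambda\le c\delta\omega(t)$. Hence $\int_{(t-\delta)^+}^t\omega\le c\delta\omega(t)$.

The function $\sigma$ is a superposition of indicators of intervals $(0,\delta)$, so
\[
\int_0^t\sigma(t-s)\omega(s)\,ds\le c\,\omega(t)\|\sigma\|_{L^1(0,T)}.
\]
For $b>1$ apply this to $\sigma^{b'}$, and use H\"older's inequality and $\omega(t)^{1/b'}\le c\,\omega(t)$. For $b=1$ only $\omega\ge T^{\lambda-1}$ is needed.
\end{proof}

In particular, if $f$ is strongly measurable and $\|f\|_*<\infty$, then
\begin{equation}\label{near}
\Big\|\int_{(t-\delta)^+}^tK(t-s)f(s)\,ds\Big\|\le c\,\delta^\mu\omega(t)\|f\|_*,\qquad\delta>0.
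\end{equation}
The rest of the integral defining $K*f$ is continuous on $J$ by dominated convergence. Letting $\delta\to0$ shows that $K*f\in PC_{1-\lambda}$.

\begin{lemma}\label{lem:short}
Let $C=0$ and $c_0=\Gamma(2\mu)/(2M\Gamma(\mu))$. Suppose that $e\in D(A)$, $\|e\|=1$ and $\delta^\mu\|Ae\|\le c_0$. If $\varphi\ge0$ is continuous and supported in $[t-\delta,t]$, then
\[
\|(K*(\varphi e))(t)\|\ge\tfrac12 I^\mu\varphi(t).
\]
\end{lemma}

\begin{proof}
From $\|Q(s)e-e\|\le Ms\|Ae\|$ and \eqref{mom},
\[
\Big\|s^{1-\mu}K(s)e-\frac{e}{\Gamma(\mu)}\Big\|\le\frac{Ms^\mu\|Ae\|}{\Gamma(2\mu)}\le\frac1{2\Gamma(\mu)},\qquad0<s\le\delta.
\]
Integrate against $s^{\mu-1}\varphi(t-s)$.
\end{proof}

For a compact interval $Z\subset J$, let $\zeta_Z$ be the tent function of height one with support $Z$. Then
\begin{equation}\label{tent}
I^\mu\zeta_Z(t)\ge\frac{|Z|\,\delta^{\mu-1}}{2\Gamma(\mu)}\quad\text{if }Z\subset[t-\delta,t].
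\end{equation}

\begin{definition}\label{def:adm}
The \emph{data} are continuous maps $g:J\times E^2\to E$ and $\phi_k:E^2\to E$, a vector $x_0$, constants $C\ge0$ and $L\in\mathbb R$, and functions $y_0\le z_0$ in $PC_{1-\lambda}$. Put $F(t,y,z)=g(t,y,z)+(C+L)y-Lz$ and, as in \cite{RS},
\[
\G(y,z)=S_0x_0+\sum_{k=1}^lS_k\phi_k(y(t_k),z(t_k))+K*F(\cdot,y,z).
\]
The data are \emph{admissible} if the following conditions hold.

\noindent{\bf H(1).} $F(t,\cdot,\cdot)$ is mixed monotone on $[y_0(t),z_0(t)]^2$ for $0<t\le T$.

\noindent{\bf H(2).} $\phi_k$ is mixed monotone on $[y_0(t_k),z_0(t_k)]^2$ for $1\le k\le l$.

\noindent{\bf H(3).} The functions $\underline F=F(\cdot,y_0,z_0)$ and $\overline F=F(\cdot,z_0,y_0)$ have finite norm $\|\cdot\|_*$, and $y_0\le\G(y_0,z_0)$, $\G(z_0,y_0)\le z_0$.
\end{definition}

Conditions H(1) and H(2) are $A(1)$ and $A(2)$ of \cite{RS}, in the form in which they enter the proof there. The inequalities in H(3) say that $y_0,z_0$ are coupled lower and upper $L$-quasi solutions in the integral sense. For admissible data $\G$ is a mixed monotone map of $[y_0,z_0]^2$ into $[y_0,z_0]$, so \eqref{iter} gives
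\[
y_0\le y_1\le y_2\le\dots\le z_2\le z_1\le z_0.
\]
A pair with $y=\G(y,z)$ and $z=\G(z,y)$ is a \emph{coupled mild $L$-quasi solution}, and a function with $x=\G(x,x)$ is a \emph{mild solution}. Those that lie in $[y_0,z_0]$ lie in every $[y_p,z_p]$.

\begin{definition}\label{def:defect}
The \emph{defect} of $(y,z)\in[y_0,z_0]^2$ is
\[
d(y,z)=\max\{\|y-\G(y,z)\|_*,\ \|z-\G(z,y)\|_*\},
\]
and $d_p=d(y_p,z_p)$. The \emph{size} of the data is
\[
B=\|\overline F-\underline F\|_*+\sum_{k=1}^l\|\phi_k(z_0(t_k),y_0(t_k))-\phi_k(y_0(t_k),z_0(t_k))\|.
\]
Finally, $W_n$ is the supremum of $\min_{1\le p\le n}d_p$ over admissible data with $B\le1$.
\end{definition}

\section{Main Results}

The first remark explains why rates are sought for the defect.

\begin{remark}\label{rem:slow}
Let $E=\mathbb R$, $A=0$, $l=1$, $g(t,y,z)=1+y$, $C=L=x_0=0$ and $y_0=0$. The numbers $y_p(t_1)=\sum_{i=1}^pt_1^{\mu i}/\Gamma(1+\mu i)$ do not depend on $\phi_1$ and increase strictly to a finite limit. Given any sequence $\epsilon_p\downarrow0$, choose a continuous non-decreasing $\phi_1=\phi_1(y)$ with $\phi_1(y_p(t_1))=\epsilon_0-\epsilon_p$. Let $x$ be the solution of the linear equation with jump $\epsilon_0$, and take $z_0=x$. These data are admissible and satisfy \eqref{A5}. Yet $x-y_{p+1}\ge S_1\epsilon_p$, so $\|x-y_{p+1}\|_*\ge\epsilon_p/\Gamma(\lambda)$ for every $p$.
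\end{remark}

The defect, in contrast, obeys a bound in which the data appear only through their size. Recall $r$ and $\rho_n$ from \eqref{rho}.

\begin{theorem}\label{th:upper}
Let $N$ satisfy a lower $q$-estimate. Then for all admissible data and all $n\ge1$,
\[
\min_{1\le p\le n}d_p\le cB\rho_n.
\]
If $\mu q\ne1$, then moreover $\sum_{p\ge1}d_p^{\,r}\le cB^r$.
\end{theorem}

\begin{proof}
\step1 A summable sequence that controls the increments.

Put $G_p=F(\cdot,z_p,y_p)-F(\cdot,y_p,z_p)$. By H(1), $\overline F-\underline F=G_0\ge G_1\ge\dots\ge0$. Thus the functions $f_p=G_{p-1}-G_p$ are non-negative, and their partial sums are at most $\overline F-\underline F$. Define $a_{k,p}\in N$ in the same way from $\phi_k$ at the time $t_k$. For $p\ge1$,
\[
(y_{p+1}-y_p)+(z_p-z_{p+1})=K*f_p+\sum_{k=1}^lS_ka_{k,p}.
\]
Both brackets on the left are non-negative. By normality and \eqref{Sk},
\begin{equation}\label{dp}
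d_p\le c\|K*f_p\|_*+c\sum_{k=1}^l\|a_{k,p}\|.
\end{equation}
If $B=0$, all these quantities vanish. Otherwise set
\[
\varphi_p(s)=\frac{\|f_p(s)\|}{B\omega(s)},\qquad U_p=\int_0^T\varphi_p^q\,\omega\,ds+\sum_{k=1}^l\frac{\|a_{k,p}\|^q}{B^q}.
\]
The lower $q$-estimate gives $\sum_p\varphi_p(s)^q\le\kappa^q$ for every $s$, and $\sum_p\|a_{k,p}\|^q\le\kappa^qB^q$. Consequently $\sum_pU_p\le c$.

\step2 Splitting the convolution.

Let $\delta>0$. Use \eqref{near} where $t-s\le\delta$, and Lemma \ref{lem:weight} with $b=q$ on the rest. Then \eqref{dp} becomes
\begin{equation}\label{split}
\frac{d_p}{B}\le c\,\delta^\mu+c\big(1+\Theta(\delta)\big)U_p^{1/q},\qquad
\Theta(\delta)=\big\|\max\{\cdot,\delta\}^{\mu-1}\big\|_{L^{q'}(0,T)}.
\end{equation}
In particular $d_p=0$ if $U_p=0$.

\step3 The choice of $\delta$.

If $\mu q>1$, then $\Theta$ is bounded, and $\delta\to0$ gives $d_p\le cBU_p^{1/q}$. If $\mu q<1$, then $\Theta(\delta)\le c\delta^{\mu-1/q}$. The choice $\delta=U_p$ gives $d_p\le cBU_p^\mu$, since $U_p\le c$. In both cases $d_p^{\,r}\le cB^rU_p$, which proves both assertions.

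If $\mu q=1$, then $\Theta(T/n)=(1+\log n)^{1-\mu}$. Some $p\le n$ has $U_p\le c/n$, and \eqref{split} with $\delta=T/n$ gives $d_p\le cB\rho_n$ for this $p$.
\end{proof}

The proof used only that the increments are non-negative and have order bounded sums. The next lemma shows that the iteration imposes essentially no other restriction on them. In it, $K$ and $S_1$ are formed with $C=0$.

\begin{lemma}\label{lem:real}
Let $E=L^q(\Omega)$ and $1\le n\le\infty$. For integers $1\le p\le n$, let $h_p\in C(J,N)$ vanish at $0$ and on $[t_1,T]$, let $v_p\in N$, with $v_p=0$ if $l=0$, and let $\eta_p>0$. Assume that $\sum h_p$ converges uniformly and that $\sum v_p$ converges. Then there are admissible data with $C=L=0$ such that
\[
B\le\Big\|\sum_ph_p\Big\|_*+\Big\|\sum_pv_p\Big\|+\eta_1,\qquad
d_p\ge\|K*h_p+S_1v_p\|_*-\eta_p\quad(1\le p\le n).
\]
The maps $g$ and $\phi_k$ act pointwise on $\Omega$ and do not depend on their last argument. If $n<\infty$, they are globally Lipschitz in the state and \eqref{A5} holds.
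\end{lemma}

\begin{proof}
\step1 Strict positivity.

Write $v\gg0$ if $v>0$ almost everywhere. Let $v\gg0$ and let $\psi\ge0$ be a non-zero functional. Then $\psi(Q(s)v)$ is non-negative, and it is positive for small $s$. Since $\xi_\mu>0$ near $0$, it follows that $\psi(K(t)v)>0$ for every $t>0$. Hence, if $f$ is continuous and $f(s)\gg0$ on $(0,t_1)$, then $(K*f)(t)\gg0$ on $(0,t_1]$.

Fix $u\gg0$ and put $f_0(t)=t(t_1-t)^+u$. Add to each $h_p$ a positive multiple of $f_0$. Choose the multiples so small that $\sum h_p$ changes by at most $\eta_1$ and each $K*h_p$ by at most $\eta_p/2$ in the norm $\|\cdot\|_*$. From now on $h_p(t)\gg0$ on $(0,t_1)$.

\step2 The increments.

Put $w_0=K*f_0$. With numbers $R_p>0$ to be chosen, define successively
\[
f_p(t)=h_p(t)\wedge R_pw_{p-1}(t),\qquad a_p=v_p\wedge R_pw_{p-1}(t_1),\qquad w_p=K*f_p+S_1a_p.
\]
By induction and Step 1, $f_p$ is continuous on $J$ and $f_p\gg0$ on $(0,t_1)$. Likewise $w_p\ge0$, $w_p$ is continuous on $[0,t_1]$, and $w_p\gg0$ on $(0,t_1]$.

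As $R_p\to\infty$, the continuous functions $\|h_p(t)-f_p(t)\|$ decrease to zero at each $t$, hence uniformly by Dini's theorem. Also $a_p\to v_p$. Fix $R_p$ so large that $\|w_p-K*h_p-S_1v_p\|_*\le\eta_p/2$.

\step3 The data.

Let $Y_p=w_0+\dots+w_{p-1}$, with $Y_0=0$. For $0\le t\le t_1$ define
\begin{align*}
g(t,y,z)&=f_0(t)+\sum_{p=1}^nf_p(t)\wedge R_p\big(y-Y_{p-1}(t)\big)^+,\\
\phi_1(y,z)&=\sum_{p=1}^na_p\wedge R_p\big(y-Y_{p-1}(t_1)\big)^+,
\end{align*}
omitting $\phi_1$ if $l=0$. Put $g=0$ for $t\ge t_1$, $\phi_k=0$ for $k\ge2$, and $x_0=0$. The series are dominated in order by $\sum h_p(t)$ and $\sum v_p$, so they converge uniformly. Thus $g$ and $\phi_1$ are continuous and non-decreasing in $y$. For $n<\infty$ they are pointwise Lipschitz with constant $\sum R_p$, which gives \eqref{A5}.

Insert $y=Y_j$. If $p\le j$, then $Y_j-Y_{p-1}\ge w_{p-1}$, so the $p$-th terms equal $f_p$ and $a_p$. If $p>j$, they vanish. Therefore $\G(Y_j,\cdot)=Y_{j+1}$ for $j\le n$. In the same way $z_0=\sum_{p=0}^nw_p$ satisfies $\G(z_0,\cdot)=z_0$.

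With $y_0=0$ the data are admissible, $y_p=Y_p$, $z_p=z_0$ and $d_p=\|w_p\|_*$ for $p\le n$. Finally $B=\|\sum_{p\ge1}f_p\|_*+\|\sum_pa_p\|$, where $0\le f_p\le h_p$ and $0\le a_p\le v_p$.
\end{proof}

It follows that the summability in Theorem \ref{th:upper} cannot be improved in any way, whatever the generator, once there is an impulse.

\begin{theorem}\label{th:char}
Let $E=L^q(\Omega)$ be infinite dimensional, $l\ge1$ and $\mu q\ne1$. For a sequence of positive numbers $\epsilon_p$ the following are equivalent.
\begin{enumerate}[\rm(i)]
\item There are admissible data with $d_p\ge\epsilon_p$ for all $p\ge1$.
\item $\sum_p\epsilon_p^{\,r}<\infty$, where $r=\max\{q,1/\mu\}$.
\end{enumerate}
If $\mu q<1$, the assumptions on the dimension and on $l$ may be omitted.
\end{theorem}

\begin{proof}
Theorem \ref{th:upper} shows that (i) implies (ii). For the converse, Lemma \ref{lem:real} is applied with $n=\infty$ and $\eta_p=\epsilon_p$.

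Let $\mu q>1$. Choose unit vectors $e_p\ge0$ with disjoint supports, and take $h_p=0$, $v_p=2\Gamma(\lambda)\epsilon_pe_p$. Then $\sum v_p$ converges, and $\|S_1v_p\|_*\ge2\epsilon_p$ by \eqref{Sk}.

Let $\mu q<1$. Fix a unit vector $e\in N\cap D(A)$, which exists because $(I+A)^{-1}$ is positive. By (ii) there are positive numbers $\gamma_p\to0$ for which $\tau_p=(\epsilon_p/\gamma_p)^{1/\mu}$ is still summable. After multiplying all $\gamma_p$ by a large constant, $\sum\tau_p\le t_1/2$ and $\tau_p^\mu\|Ae\|\le c_0$. Choose non-overlapping intervals $Z_p\subset[t_1/2,t_1]$ of lengths $\tau_p$. Take $v_p=0$ and $h_p=c_1\gamma_p\zeta_{Z_p}e$. Since $\gamma_p\to0$, the series $\sum h_p$ converges uniformly. Lemma \ref{lem:short} and \eqref{tent}, at the right end of $Z_p$, give
\[
\|K*h_p\|_*\ge c\,c_1\gamma_p\tau_p^\mu\ge2\epsilon_p
\]
for a suitable constant $c_1$.
\end{proof}

In the critical case, and in the absence of impulses, many increments have to act at the same time. How many can do so is measured by a number $a\ge0$ in the following condition on $A$ in $L^q(\Omega)$.

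\smallskip
\noindent{\bf H(4).} For every $j\ge1$ there are unit vectors $e_1,\ldots,e_j\in N\cap D(A)$ with disjoint supports and $\|Ae_i\|\le cj^a$.

\begin{theorem}\label{th:lower}
Let $E=L^q(\Omega)$.
\begin{enumerate}[\rm(i)]
\item In all cases $W_n\ge cn^{-\mu}$.
\item If $E$ is infinite dimensional and $l\ge1$, then $W_n\ge cn^{-1/q}$.
\item Assume {\rm H(4)}. Then, with $c$ depending also on $a$,
\[
W_n\ge c\rho_n\ \text{ if }\mu q=1,\qquad W_n\ge c\,n^{-\mu(a+1/q)/(a+\mu)}\ \text{ if }\mu q>1.
\]
\end{enumerate}
These bounds are attained by pointwise, globally Lipschitz data that satisfy \eqref{A5}. In particular, if $E$ is infinite dimensional and $A$ is bounded, then $W_n\asymp\rho_n$ for all $\mu$, $q$ and $l$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:real} is used with $n$ finite and the $\eta_p$ sufficiently small. For (ii) take $h_p=0$ and $v_p=\frac12n^{-1/q}e_p$, with disjointly supported unit vectors $e_p\ge0$.

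\step1 A packing of the increments.

Let $1\le j\le n$ and $\tau=\tau_0/n$, where $0<\tau_0\le t_1/2$ is a constant. Suppose that $e_1,\ldots,e_j\in N\cap D(A)$ are disjointly supported unit vectors with
\begin{equation}\label{slowvec}
(j\tau)^\mu\|Ae_i\|\le c_0.
\end{equation}
Extend them periodically by $e_{p+j}=e_p$. For integers $|s|<n$ let
\[
Z_s=[t_1/2+s\tau,\ t_1/2+(s+1)\tau]\subset(0,t_1].
\]
Given $b_1,\ldots,b_j\ge0$ with $\sum b_i^q=1$, put $v_p=0$ and
\[
h_p=\tfrac12T^{\lambda-1}\sum_{i=1}^jb_i\,\zeta_{Z_{p-i}}\,e_p,\qquad1\le p\le n.
\]
On $Z_s$ only the indices $p=s+i$ with $1\le i\le j$ contribute, and their vectors $e_p$ have disjoint supports. Hence $\|\sum_ph_p\|_*\le\frac12$.

For $t=t_1/2+p\tau$ one has $Z_{p-i}\subset[t-i\tau,t]$. Lemma \ref{lem:short} and \eqref{tent} give $\|K*h_p\|_*\ge c\tau^\mu\sum_ib_ii^{\mu-1}$. The best choice of the $b_i$ yields
\begin{equation}\label{pack}
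W_n\ge c\,n^{-\mu}\,\big\|(i^{\mu-1})_{i=1}^j\big\|_{\ell^{q'}}.
\end{equation}

\step2 The choice of $j$.

For (i) take $j=1$, any unit vector in $N\cap D(A)$, and $\tau_0$ small.

Under H(4) take $j=\lfloor n^{\mu/(a+\mu)}\rfloor$. Then $(j\tau)^\mu j^a\le\tau_0^\mu$, so \eqref{slowvec} holds with a small $\tau_0$ independent of $n$. If $\mu q=1$, the norm in \eqref{pack} equals $(\sum_{i\le j}1/i)^{1-\mu}\ge c(1+\log n)^{1-\mu}$. If $\mu q>1$, it is at least $j^{\mu-1/q}$. This proves (iii).

A bounded $A$ on an infinite dimensional $L^q$ satisfies H(4) with $a=0$. So the last assertion follows from (i), (iii) and Theorem \ref{th:upper}.
\end{proof}

The loss for $\mu q\ge1$ can be avoided by a change in the scheme. For $\delta>0$, start from $\hat y_0=y_0$, $\hat z_0=z_0$ and put
\begin{align*}
\hat y_{p+1}(t)&=\G(\hat y_p,\hat z_p)(t)-\int_{(t-\delta)^+}^tK(t-s)\big[F(s,\hat y_p(s),\hat z_p(s))-\underline F(s)\big]ds,\\
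\hat z_{p+1}(t)&=\G(\hat z_p,\hat y_p)(t)+\int_{(t-\delta)^+}^tK(t-s)\big[\overline F(s)-F(s,\hat z_p(s),\hat y_p(s))\big]ds.
\end{align*}
Thus the most recent part of the forcing is replaced by its initial bounds.

\begin{theorem}\label{th:delay}
Let $N$ be any normal cone and let the data be admissible. If $n>l$ and $\delta=T/(n-l)$, then
\[
y_0\le\hat y_n\le y_n\le z_n\le\hat z_n\le z_0,\qquad \hat y_n\le\G(\hat y_n,\hat z_n),\qquad\G(\hat z_n,\hat y_n)\le\hat z_n,
\]
and $d(\hat y_n,\hat z_n)\le cBn^{-\mu}$.
\end{theorem}

\begin{proof}
Suppose that the first chain holds for the index $p$. Then both square brackets lie between $0$ and $\overline F-\underline F$. The forcing that defines $\hat y_{p+1}$ is at least $\underline F$, and its jumps are at least those of $y_1$. Hence
\[
y_0\le y_1\le\hat y_{p+1}\le\G(\hat y_p,\hat z_p)\le y_{p+1}.
\]
The argument for $\hat z_{p+1}$ is symmetric, and the chain follows by induction.

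The multiples of $\delta$ and the impulse times form a partition $0=s_0<\dots<s_{n'}=T$ with $n'\le n$. The values of $(\hat y_{p+1},\hat z_{p+1})$ on $(0,s_{i+1}]$ depend only on the values of $(\hat y_p,\hat z_p)$ on $(0,s_i]$. Indeed, $t\le s_{i+1}$ implies $t-\delta\le s_i$, and $t_k<t\le s_{i+1}$ implies $t_k\le s_i$. By induction the iterates with indices $p$ and $p+1$ agree on $(0,s_p]$ for $p\le n'$. Therefore $(\hat y_{n+1},\hat z_{n+1})=(\hat y_n,\hat z_n)$.

So $\G(\hat y_n,\hat z_n)-\hat y_n$ and $\hat z_n-\G(\hat z_n,\hat y_n)$ are the two integrals in the scheme. They are non-negative. By normality and \eqref{near} their norms are at most $cB\delta^\mu\le cBn^{-\mu}$.
\end{proof}

No further change of scheme improves the exponent $\mu$ in general. An \emph{$n$-round method} is any deterministic rule of the following kind. It knows all the data except $g$. In each of $n$ rounds it selects finitely many pairs $y,z\in PC_{1-\lambda}$, depending on the earlier answers, and it is told the whole functions $g(\cdot,y(\cdot),z(\cdot))$. It then returns a pair in $[y_0,z_0]^2$. There is no bound on the number of pairs in a round. Both $(y_n,z_n)$ and $(\hat y_n,\hat z_n)$ are produced by $n$-round methods.

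\begin{theorem}\label{th:oracle}
Let $E=L^q(0,1)$, $1\le q<\infty$, and $A=0$. For every $n$-round method there are admissible data with $B\le1$ for which the returned pair has defect at least $cn^{-\mu}$. In these data $C=L=0$, $\phi_k=0$, and $g$ is independent of $z$, non-decreasing in $y$ and globally Lipschitz in $y$.
\end{theorem}

\begin{proof}
\step1 A family of problems with hidden sets.

Divide $[t_1/2,t_1]$ into consecutive intervals $Z_1,\ldots,Z_{n+2}$ of equal length. Put $\zeta_j=\zeta_{Z_j}$ and $\pi_j=I^\mu\zeta_j$. By \eqref{tent}, $\pi_j\ge cn^{-\mu}$ on $Z_{j+1}$.

Let $\Omega_1,\ldots,\Omega_{n+1}$ be disjoint subintervals of $(0,1)$. Let $u_j$ be the positive multiple of $\one_{\Omega_j}$ of norm $\gamma_j$, where $\gamma_j=T^{\lambda-1}$. The hidden set $X_j\subset\Omega_j$ is the set on which some Rademacher function of the interval $\Omega_j$ equals $1$. Its complement $X_j'=\Omega_j\setminus X_j$ has the same measure.

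For $t\in Z_{j+1}$ and $y\in E$, let $\alpha_j(t,y)$ and $\beta_j(t,y)$ be the means of $y/(\pi_j(t)u_j)$ over $X_j$ and over $X_j'$. These are positive linear functionals of $y$, and
\begin{equation}\label{func}
|\alpha_j(t,y)|+|\beta_j(t,y)|\le c\,n^\mu\gamma_j^{-1}\|y\|.
\end{equation}
Let $\chi$ equal $0$ on $(-\infty,\frac25]$, equal $1$ on $[\frac35,\infty)$, and be affine in between. Define
\[
H(\alpha,\beta)=\chi\Big(\max\Big\{\frac{\alpha+\beta}2,\ \alpha-\frac15\Big\}\Big),\qquad
\tilde H(\alpha,\beta)=\chi\Big(\min\Big\{\frac{\alpha+\beta}2,\ \beta+\frac15\Big\}\Big).
\]
Both functions are Lipschitz and non-decreasing in each variable. Moreover,
\begin{align}
H=\tilde H=\chi\big(\tfrac{\alpha+\beta}2\big)\quad&\text{if }\alpha-\beta\le\tfrac25,\label{hide}\\
H=1,\quad\tilde H=0\quad&\text{if }\alpha\ge\tfrac45\text{ and }\beta\le\tfrac15.\label{show}
\end{align}
With $\alpha_j=\alpha_j(t,y)$ and $\beta_j=\beta_j(t,y)$, put
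\[
g(t,y)=\zeta_1(t)u_1\one_{X_1}+\sum_{j=1}^n\zeta_{j+1}(t)u_{j+1}\Big[H(\alpha_j,\beta_j)\one_{X_{j+1}}+\tilde H(\alpha_j,\beta_j)\one_{X_{j+1}'}\Big],
\]
where the $j$-th term of the sum is zero for $t\notin Z_{j+1}$.

This map is continuous, it is Lipschitz and non-decreasing in $y$, and $0\le g\le\sum_j\zeta_ju_j$. Since $K*f=I^\mu f$, the data with $x_0=0$, $y_0=0$ and $z_0=\sum_{j=1}^{n+1}\pi_ju_j$ are admissible, and $B\le1$. Only $g$ depends on the sets $X_j$.

\step2 The choice of the hidden sets.

Call $X_j$ \emph{invisible} to $y\in PC_{1-\lambda}$ if $\alpha_j(t,y(t))-\beta_j(t,y(t))\le\frac25$ for all $t\in Z_{j+1}$. The set $y(Z_{j+1})$ is compact in $L^1(0,1)$, and Rademacher coefficients tend to zero uniformly on compact subsets of $L^1$. Hence $X_j$ can be chosen invisible to any finitely many given functions.

If $X_j$ is invisible to $y$, where $j\le n$, then \eqref{hide} gives
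\begin{equation}\label{blank}
g(t,y(t))=\zeta_{j+1}(t)\,\chi\big(\tfrac{\alpha_j+\beta_j}2\big)\,u_{j+1},\qquad t\in Z_{j+1}.
\end{equation}
As $(\alpha_j+\beta_j)/2$ is a mean over all of $\Omega_j$, this expression involves none of the hidden sets.

Once the queries of round $i$ have been made, fix $X_i$ invisible to all queries of rounds $1,\ldots,i$. Answer on $Z_1,\ldots,Z_i$ by the definition of $g$, which there involves only $X_1,\ldots,X_i$. Answer on $Z_{j+1}$, $i\le j\le n$, by \eqref{blank}, and elsewhere by zero. These answers are correct for the final $g$, because every $X_j$ with $i\le j\le n$ is chosen invisible to the queries of round $i$. When the method has returned $(y,z)$, fix $X_{n+1}$ invisible to $y$ and $z$.

\step3 The defect of the returned pair.

Suppose that $d(y,z)\le c_2n^{-\mu}$. The weight $\omega$ is bounded on $[t_1/2,t_1]$. So by \eqref{func}, for a small constant $c_2$, the values of $\alpha_j$ and $\beta_j$ at $y(t)$ differ by at most $\frac15$ from their values at $\G(y,z)(t)$.

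Assume that $g(t,y(t))=\zeta_j(t)u_j\one_{X_j}$ on $Z_j$, which is true for $j=1$. The restriction of $g(t,y(t))$ to $\Omega_j$ vanishes for $t\notin Z_j$. Hence $\G(y,z)(t)=\pi_j(t)u_j\one_{X_j}$ on $\Omega_j$, and $(\alpha_j,\beta_j)=(1,0)$ at $\G(y,z)(t)$. It follows that
\[
\alpha_j(t,y(t))\ge\tfrac45,\qquad\beta_j(t,y(t))\le\tfrac15,\qquad t\in Z_{j+1}.
\]
If $j\le n$, then \eqref{show} gives the assumption for $j+1$. By induction $\alpha_{n+1}-\beta_{n+1}\ge\frac35$ along $y$, although $X_{n+1}$ is invisible to $y$. This contradiction proves that $d(y,z)>c_2n^{-\mu}$.
\end{proof}

The same family settles the error when a Lipschitz constant is prescribed. The upper bound below is the usual factorial estimate for Volterra equations, and it is included for comparison.

\begin{corollary}\label{cor}
Fix $R>0$. Consider admissible data with $B\le1$ for which $F(t,\cdot,\cdot)$ and the $\phi_k$ are $R$-Lipschitz in norm. Then $[y_0,z_0]$ contains exactly one mild solution $x$, and
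\[
\|y_n-x\|_*+\|z_n-x\|_*\le e^{-\mu n\log n+cn}.
\]
If $E=L^q(0,1)$ and $A=0$, then for every $n$-round method there are such data for which both returned functions have distance at least $e^{-\mu n\log n-cn}$ from $x$. The constants depend also on $R$.
\end{corollary}

\begin{proof}
The functions $w_p(t)=\|z_p(t)-y_p(t)\|$ satisfy $w_1\le c\,\omega$ and $w_{p+1}\le(\mathcal V+\mathcal J)w_p$, where
\[
\mathcal Vw=cI^\mu w,\qquad(\mathcal Jw)(t)=c\,\omega(t)\sum_{0<t_k<t}w(t_k).
\]
If $w=0$ on $(0,t_k]$, then $\mathcal Vw=0$ there and $\mathcal Jw=0$ on $(0,t_{k+1}]$. So every product of these operators with more than $l$ factors $\mathcal J$ is zero. In the norm $\sup_te^{-nt}|w(t)|/\omega(t)$ one has $\|\mathcal J\|\le c$, and $\|\mathcal V\|\le cn^{-\mu}$ by Lemma \ref{lem:weight}. Expanding $(\mathcal V+\mathcal J)^{n-1}$ gives
\[
\|z_n-y_n\|_*\le e^{nT}c^n\,n^{-\mu(n-1-l)}.
\]
By normality the intervals $[y_n,z_n]$ shrink to one function $x$ at this rate. Since $\G(x,x)$ lies in each of them, $x$ is a mild solution, and it is the only one in $[y_0,z_0]$.

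For the lower bound repeat Steps 1 and 2 above with $\gamma_j=T^{\lambda-1}\vartheta^{j-1}$, where $\vartheta=c_3n^{-\mu}\le1$. By \eqref{func} the Lipschitz constant of $g$ is at most $cn^\mu\vartheta$, which is at most $R$ for small $c_3$. The solution is $x=\sum_j\pi_ju_j\one_{X_j}$, along which $\alpha_{n+1}-\beta_{n+1}=1$. Along either returned function this difference is at most $\frac25$. By \eqref{func} their distance from $x$ is at least $cn^{-\mu}\vartheta^n$.
\end{proof}

\section{Observation}

Monotonicity alone gives the iteration of \cite{RS} an a priori stopping bound in $L^q$. For $\mu q\ne1$, at most $c(B/\epsilon)^r$ of the steps $p\ge1$ have defect above $\epsilon$. The exponent does not depend on the type $\nu$, and the constant does not depend on $C$ or $L$. At one fixed time the differences are $q$-summable directly by the lower estimate. The exponent $1/\mu$ and the critical logarithm arise because the largest difference occurs at different times in different steps.

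The lower bounds are not caused by a lack of compactness or of uniqueness. The non-compactness condition $A(3)$ of \cite{RS} holds automatically in $L^q$, and the data in Theorem \ref{th:lower} satisfy \eqref{A5} as well. Those data, and their Lipschitz constants, depend on $n$. In Theorem \ref{th:char} a single problem serves for all steps.

Some limits of the results should be noted. Lower and upper solutions are understood in the integral sense H(3). The delayed scheme improves the worst case defect, but its enclosure is not narrower than $[y_n,z_n]$. The critical logarithm is shown to be necessary only under H(4). Theorem \ref{th:oracle} concerns deterministic methods, $A=0$ and a nonlinearity that is not pointwise. It makes no claim about the best method for the equation of the next section.

\section{Example}

For the parabolic problem of \cite[Section 5]{RS} the worst case rate can be found for all values of the parameters.

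\begin{example}\label{ex}
Let $\Lambda\subset\mathbb R^m$ be a bounded domain with smooth boundary, and let $E=L^q(\Lambda)$ with $1<q<\infty$. Consider \eqref{sys} with
\[
A=-\nabla^2,\qquad D(A)=W^{2,q}(\Lambda)\cap W_0^{1,q}(\Lambda).
\]
The semigroup $Q(t)$ is positive and contractive, and its kernel is dominated by the Gaussian kernel of $\mathbb R^m$.
\end{example}

\begin{theorem}
In Example \ref{ex},
\[
W_n\asymp\begin{cases}
n^{-\mu},&\mu q<1,\\
n^{-\mu}(1+\log n)^{1-\mu},&\mu q=1,\\
n^{-1/q},&\mu q>1\text{ and }l\ge1,\\
n^{-\gamma},\quad\gamma=\dfrac{\mu(2q+m)}{q(2+\mu m)},&\mu q>1\text{ and }l=0.
\end{cases}
\]
The same holds if $W_n$ is formed only with pointwise, globally Lipschitz data.
\end{theorem}

\begin{proof}
\step1 The lower bounds.

The domain contains $j$ disjoint cubes of side $cj^{-1/m}$. Normalized dilates of one non-negative test function, placed in these cubes, verify H(4) with $a=2/m$. For this value $\mu(a+1/q)/(a+\mu)=\gamma$. So Theorem \ref{th:lower} gives all four lower bounds.

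\step2 The upper bounds.

The first three follow from Theorem \ref{th:upper}. Let $\mu q>1$, $l=0$ and $B>0$. Define $b\in[1,q)$ by
\[
\frac1b-\frac1q=\varepsilon:=\min\Big\{\frac2m,\ 1-\frac1q\Big\}.
\]
Gaussian domination and Young's inequality give $\|Q(t)v\|_{L^q}\le ct^{-m\varepsilon/2}\|v\|_{L^b}$. As $m\varepsilon/2\le1$, it follows from \eqref{mom} that
\[
\|K(t)v\|_{L^q}\le c\,t^{\mu-1-\mu m\varepsilon/2}\|v\|_{L^b},
\]
uniformly in $C\ge0$. Put
\[
\beta=\frac1b-\mu+\frac{\mu m\varepsilon}2=\frac1q-\mu+\varepsilon\,\frac{2+\mu m}2.
\]
Then $\beta>0$, because either $b=1$, or $\varepsilon=2/m$ and $\beta=1/b$.

Let $f_p$ and $U_p$ be as in the proof of Theorem \ref{th:upper}, and set
\[
\tilde\varphi_p(s)=\frac{\|f_p(s)\|_{L^b}}{B\omega(s)},\qquad V_p=U_p+\int_0^T\tilde\varphi_p^{\,b}\,\omega\,ds.
\]
The cone of $L^b$ satisfies a lower $b$-estimate, and $\|\cdot\|_{L^b}\le c\|\cdot\|_{L^q}$ on $\Lambda$. Hence $\sum_p\tilde\varphi_p(s)^b\le c$ and $\sum_pV_p\le c$.

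Split $K*f_p$ at $t-s=\delta$. On the near part apply Lemma \ref{lem:weight} with the exponent $q$ and $\sigma(t)=t^{\mu-1}\one_{(0,\delta)}(t)$. On the far part apply it with the exponent $b$ and $\sigma(t)=\max\{t,\delta\}^{\mu-1-\mu m\varepsilon/2}$. With \eqref{dp} this gives
\[
\frac{d_p}B\le c\,\delta^{\mu-1/q}V_p^{1/q}+c\,\delta^{-\beta}V_p^{1/b},\qquad\delta>0.
\]
If $V_p=0$, then $d_p=0$. Otherwise the choice $\delta=V_p^{2/(2+\mu m)}$ makes both terms equal to $cV_p^\gamma$. Therefore $\sum_{p\ge1}d_p^{1/\gamma}\le cB^{1/\gamma}$, and $W_n\le cn^{-\gamma}$.
\end{proof}

For $\mu q>1$ one has $1/q<\gamma<\mu$. Thus diffusion speeds up the iteration in the worst case, and one impulse removes the whole gain in the exponent. For instance, let $q=2$, $m=1$ and $\mu=3/4$. The rate is $n^{-15/22}$ without impulses and $n^{-1/2}$ with one impulse, while the delayed scheme has defect $O(n^{-3/4})$ in both cases.

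\end{document}
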